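# A Short Proof of Distributed Adaptive Consensus for Second-Order Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imran, Chen, Zhu and Fu gave a distributed adaptive controller that brings second-order agents with linearly parameterized uncertainties to consensus over a fixed directed graph with a spanning tree. Their proof builds a Lyapunov function for the network, combines it with the parameter errors, and applies Barbalat's lemma, assuming bounded regressors. In this paper, we prove the theorem for the same controller and the same gains without these steps. The uncancelled uncertainty of each agent has finite energy, and the disagreement is the response of a stable linear system to it. Consensus then follows from the Cauchy–Schwarz inequality. The regressors need only be continuous, and global existence of solutions is proved as well.

## I. Introduction

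A basic task for a multi-agent system (MAS) is to reach consensus when each agent observes only its neighbors [1]. For identical linear agents the task is well understood [2]. In the second-order case, suitable gains can be found from the eigenvalues of the graph Laplacian [3], [4].

Unknown parameters make the task harder, particularly on a directed graph. For example, the adaptive design in [5] leaves a residual error. Asymptotic consensus was obtained through a proportional-integral change of variables for strongly connected graphs in [6], and through a reference model attached to each agent in [7].

Imran, Chen, Zhu and Fu [8] instead keep the nominal linear protocol and add a local adaptive compensator. Their main result, Theorem 4.1 of [8], states that this controller achieves second-order consensus when the graph has a spanning tree, the gains stabilize the nominal disagreement dynamics, and the regressors are bounded. The scheme was extended to nonlinear parameterizations in [9].

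The proof in [8] has four stages. A matrix Lyapunov equation supplies a function for the nominal network. A growth condition on its gradient is verified. A weighted sum of squared parameter errors is added, and the cross terms are absorbed by Young's inequality. Finally, Barbalat's lemma is applied, with the bound on the regressors providing uniform continuity. The existence of suitable gains takes a second Lyapunov equation and a Schur complement.

In this paper, we keep only the identity of [8] for the parameter error of a single agent, and replace the four stages by one estimate of a convolution. We obtain the gains by taking real parts in a scalar equation. The only outside results used, beyond elementary linear algebra and calculus, are the existence and continuation theorem for differential equations and the standard location of the Laplacian spectrum.

The ideas behind this route are not new. Square integrability of the uncancelled uncertainty is familiar in immersion and invariance adaptive control [10] and for adaptive algorithms in finite form [11]. The closest work in method is that of Tyukin and van Leeuwen [12], who combine this property with input-output gains in place of a Lyapunov function. Their convergence theorem concerns bounded states, whereas agents in consensus may be unbounded. It is classical that a stable linear system with a square integrable input tends to rest [13], and we include the argument. Our contribution is to show that these facts give the theorem of [8] directly and under a weaker hypothesis.

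## II. Preliminaries and a Motivating Example

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathbf 1$ for the vector of ones. A variable without an agent index denotes the stacked vector.

Consider the uncertain network
$$
\dot x_i=f_i(x)+h_i(x_i)(w_i-\mu_i),\qquad i=1,\dots,n. \tag{1}
$$
Here $x_i\in\mathbb R^l$ is the state, $w_i\in\mathbb R^{m_i}$ is an unknown constant, $\mu_i\in\mathbb R^{m_i}$ is a compensating input, and $f_i,h_i$ are known continuous functions. Define the *parameter error* and the *residual* by
$$
z_i=w_i-\mu_i,\qquad d_i=h_i(x_i)z_i .
$$
Then (1) reads $\dot x=f(x)+d$.

Every closed-loop system below has a continuous right-hand side defined on a whole Euclidean space. For such a system, each initial state admits a maximal solution on some interval $[0,T)$, and a maximal solution with $T<\infty$ is unbounded [14, Ch. II]. Our statements hold for every maximal solution, so uniqueness is not required.

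**Example 2.1.** Let the nominal agents satisfy $\dot p_i=v_i$, $\dot v_i=p_i$, with any added coupling that vanishes when they agree. Then $p_i=v_i=e^t$ is a consensus motion along which the regressor $v_i^3$ is unbounded. Thus bounds on the disagreement and on $z_i$ do not by themselves bound $d_i$. This suggests estimating the energy of $d_i$ instead.

## III. The Distributed Adaptive Scheme

The compensator of [8] is
$$
\mu_i=\hat w_i-\beta_i(x_i),\qquad
\dot{\hat w}_i=-\lambda_i h_i^{\mathsf T}(x_i)f_i(x), \tag{2}
$$
where $\lambda_i>0$ and $\beta_i$ is assumed to be a $C^1$ function with $\partial\beta_i/\partial x_i=-\lambda_i h_i^{\mathsf T}(x_i)$. We need just one property of it, which also appears within the proof of [8, Theorem 3.1].

**Lemma 3.1 (Residual Energy).** *Along any solution of (1)–(2) on $[0,T)$,*
$$
\|z_i(t)\|^2+2\lambda_i\int_0^t\|d_i(s)\|^2ds=\|z_i(0)\|^2 . \tag{3}
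$$
*In particular, $z$ is bounded and $d\in L^2[0,T)$.*

*Proof:* By (1) and (2), $\dot\mu_i=\lambda_i h_i^{\mathsf T}(\dot x_i-f_i)=\lambda_i h_i^{\mathsf T}d_i$. Hence
$$
\frac{d}{dt}\|z_i\|^2=-2\lambda_i z_i^{\mathsf T}h_i^{\mathsf T}d_i=-2\lambda_i\|d_i\|^2,
$$
and integration gives (3). ∎

**Remark 3.1.** We will not use the general dissipation inequality of [8, Theorem 3.1], but it too follows at once from the lemma. Its hypotheses provide a $C^1$ function $V$, a quantity $\alpha=\alpha(\|Rx\|)\ge0$ and a constant $\sigma>0$ with
$$
\frac{\partial V}{\partial x}f\le-\alpha,\qquad \Big\|\frac{\partial V}{\partial x}\Big\|^2\le\sigma\alpha .
$$
For $0<k<1$, put $c=1-k$ and $U=V+\frac{\sigma}{4c}\sum_i\|z_i\|^2/(2\lambda_i)$. Then
$$
\dot U+k\alpha\le-c\alpha+\sqrt{\sigma\alpha}\,\|d\|-\frac{\sigma}{4c}\|d\|^2
=-\frac1c\Big(c\sqrt\alpha-\frac{\sqrt\sigma}{2}\|d\|\Big)^2\le0 .
$$
This is the asserted inequality $\dot U\le-k\alpha$, obtained by a condensed form of the calculation in [8].

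## IV. Network of Uncertain Second-Order Agents

Consider $n\ge2$ agents
$$
\dot p_i=v_i,\qquad
\dot v_i=\alpha_1p_i+\alpha_2v_i+\zeta_i(v_i)w_i+u_i, \tag{4}
$$
with $p_i,v_i,u_i\in\mathbb R$. The constants $\alpha_1,\alpha_2\in\mathbb R$ and the continuous regressors $\zeta_i:\mathbb R\to\mathbb R^{1\times m_i}$ are known. The constant vectors $w_i$ are unknown.

The agents communicate over a fixed directed graph. Let $a_{ij}>0$ if agent $i$ receives information from agent $j\neq i$, and $a_{ij}=0$ otherwise. The rows $L_i$ of the Laplacian $L$ are defined by $L_ip=\sum_j a_{ij}(p_i-p_j)$.

**Assumption 1.** The graph contains a directed spanning tree.

Under this assumption, zero is an algebraically simple eigenvalue of $L$, and every other eigenvalue lies in the open right half-plane [15, Lemma 3.3]. Let $\delta>0$ be the least real part of a nonzero eigenvalue.

Consensus means that, for some scalar functions $p_o$ and $v_o$,
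$$
p(t)-p_o(t)\mathbf 1\to0,\qquad v(t)-v_o(t)\mathbf 1\to0\qquad(t\to\infty). \tag{5}
$$
To measure disagreement, put $x_i=[p_i,v_i]^{\mathsf T}$ and define matrices $W$ and $R$ by
$$
Wp=[\,p_2-p_1,\dots,p_n-p_1\,]^{\mathsf T},\qquad
Rx=\begin{bmatrix}Wp\\ Wv\end{bmatrix}.
$$
The map $W$ is onto, its kernel is $\operatorname{span}\{\mathbf 1\}$, and $L\mathbf 1=0$. Hence there is a unique matrix $J$ with $WL=JW$. For gains $\gamma_1,\gamma_2$, set
$$
\bar A=\begin{bmatrix}0&I\\ \alpha_1I-\gamma_1J&\alpha_2I-\gamma_2J\end{bmatrix}.
$$

The gains admitted in [8] are those that make $\bar A$ Hurwitz. The choice of $W$ does not affect this condition. Indeed, any other $(n-1)\times n$ matrix with the same kernel equals $MW$ for an invertible $M$, and using it conjugates $\bar A$ by $\operatorname{diag}(M,M)$.

The following lemma, proved in the appendix, shows that such gains exist.

**Lemma 4.1.** *Under Assumption 1, $\bar A$ is Hurwitz if $\gamma_1=\gamma_2=\gamma>0$ and*
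$$
\gamma\delta>\max\{\alpha_1,\,1+\alpha_2\}. \tag{6}
$$

We can now state and prove the main result.

**Theorem 4.1 (Adaptive Consensus).** *Consider (4) with continuous regressors under Assumption 1. Let $\gamma_1,\gamma_2$ be any gains for which $\bar A$ is Hurwitz. Let $\lambda_i>0$, and let $\rho_i$ be any $C^1$ function with $\rho_i'=-\lambda_i\zeta_i^{\mathsf T}$. Apply the controller*
$$
\begin{aligned}
u_i&=-\gamma_1L_ip-\gamma_2L_iv-\zeta_i(v_i)\mu_i,\\
\mu_i&=\hat w_i-\rho_i(v_i),\\
\dot{\hat w}_i&=-\lambda_i\zeta_i^{\mathsf T}(v_i)\,[\alpha_1p_i+\alpha_2v_i-\gamma_1L_ip-\gamma_2L_iv].
\end{aligned} \tag{7}
$$
*Then, for all parameters $w_i$ and all initial states, every maximal solution is defined on $[0,\infty)$ and satisfies (5) with $p_o=p_1$ and $v_o=v_1$.*

*Proof:* The closed loop is (1)–(2) with $\beta_i(x_i)=\rho_i(v_i)$ and
$$
f_i(x)=\begin{bmatrix}v_i\\ \alpha_1p_i+\alpha_2v_i-\gamma_1L_ip-\gamma_2L_iv\end{bmatrix},\qquad
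h_i(x_i)=\begin{bmatrix}0\\ \zeta_i(v_i)\end{bmatrix}.
$$
Thus $\dot x=Fx+d$ for a constant matrix $F$. By Lemma 3.1, $z$ is bounded and $d$ is square integrable on the maximal interval $[0,T)$.

If $T$ were finite, $d$ would be integrable on $[0,T)$, so
$$
x(t)=e^{Ft}x(0)+\int_0^te^{F(t-s)}d(s)\,ds
$$
would be bounded there. So would $\hat w_i=w_i-z_i+\rho_i(v_i)$, contradicting maximality. Hence $T=\infty$.

Since $WL=JW$, the disagreement $y=Rx$ obeys $\dot y=\bar Ay+Rd$. Therefore, for $t\ge\tau\ge0$,
$$
y(t)=e^{\bar A(t-\tau)}y(\tau)+\int_\tau^te^{\bar A(t-s)}R\,d(s)\,ds. \tag{8}
$$
As $\bar A$ is Hurwitz, the first term tends to zero as $t\to\infty$, and $\kappa=\big(\int_0^\infty\|e^{\bar As}R\|^2ds\big)^{1/2}$ is finite. The Cauchy–Schwarz inequality gives
$$
\limsup_{t\to\infty}\|y(t)\|\le\kappa\Big(\int_\tau^\infty\|d(s)\|^2ds\Big)^{1/2}.
$$
Letting $\tau\to\infty$ shows that $y(t)\to0$. The entries of $y$ are the differences $p_i-p_1$ and $v_i-v_1$, so (5) holds. ∎

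**Remark 4.1.** Theorem 4.1 contains [8, Theorem 4.1]. Continuity of $\zeta_i$ is already forced there by the existence of the $C^1$ function $\rho_i$, and boundedness of $\zeta_i$ has been dropped. The functions $p_o=r^{\mathsf T}p$ and $v_o=r^{\mathsf T}v$ with $r^{\mathsf T}\mathbf 1=1$, used in [8], serve equally well: $r^{\mathsf T}p-p_1=r^{\mathsf T}(p-p_1\mathbf 1)\to0$, and likewise for $v$.

**Remark 4.2.** Taking $\tau=0$ in (8) and using (3) also bounds the deviation from the nominal transient. For all $t\ge0$,
$$
\|y(t)-e^{\bar At}y(0)\|^2\le\kappa^2\sum_{i=1}^n\frac{\|w_i-\mu_i(0)\|^2}{2\lambda_i}.
$$

## V. Numerical Example

The six-agent network simulated in [8] has $\alpha_1=-1$, $\alpha_2=0$ and
$$
L=\begin{bmatrix}
2&-2&0&0&0&0\\
0&3&-3&0&0&0\\
-3&0&3&0&0&0\\
0&0&-5&5&0&0\\
0&0&0&-4&9&-5\\
-1&0&-2&0&0&3
\end{bmatrix}.
$$
Its graph has a spanning tree rooted at agent 3. Exchanging the last two agents makes $L$ block triangular, which gives
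$$
\det(sI-L)=s(s^2-8s+21)(s-3)(s-5)(s-9).
$$
The roots of the quadratic factor have real part $4$, so $\delta=3$. By Lemma 4.1, every choice $\gamma_1=\gamma_2>1/3$ is admissible.

Four of the regressors in that simulation contain $v_i^3$, which is not bounded on $\mathbb R$. Theorem 4.1 covers them, and gives consensus for all parameter values and initial states.

## VI. Conclusion

We have derived the consensus theorem of [8] from an energy identity at each agent and one convolution estimate for the network. The proof uses neither a Lyapunov function for the network nor Barbalat's lemma. On a fixed graph with a spanning tree, it applies to all continuous regressors and all gains that stabilize the nominal disagreement dynamics.

## VII. Appendix

The reduction below to one complex quadratic for each Laplacian eigenvalue is standard; see [3], [4].

*Proof of Lemma 4.1:* The matrix $J$ represents the map induced by $L$ on $\mathbb R^n/\operatorname{span}\{\mathbf 1\}$. Its eigenvalues are therefore those of $L$ with the single zero removed, and their real parts are at least $\delta$.

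Suppose that $\bar A$ has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. By the first block row, an associated eigenvector has the form $(q,sq)$ with $q\ne0$. The second block row gives
$$
\gamma(s+1)Jq=(\alpha_1+\alpha_2s-s^2)q .
$$
Since $s\ne-1$, it follows that $q$ is an eigenvector of $J$, and its eigenvalue $\nu$ satisfies
$$
s+\gamma\nu=\theta\alpha_1+(1-\theta)(1+\alpha_2),\qquad \theta=\frac1{s+1}.
$$
The real part of the left side is at least $\gamma\delta$. Because $0<\operatorname{Re}\theta\le1$, the real part of the right side is a convex combination of $\alpha_1$ and $1+\alpha_2$. This contradicts (6). ∎
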